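\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cB}{\mathcal B}
\newcommand{\mis}{\mathrm{mis}}

\title{What Tail Unconfoundedness Identifies:\\ Extreme Treatment Effects for Outcomes Bounded Above}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extreme treatment effect (ETE) is the change that a treatment causes in the extreme value index of an outcome. Aloui et al.\ proposed to estimate it under tail unconfoundedness and left consistency open. We determine what this assumption identifies for outcomes that are bounded above. Suppose that the covariates fill a $d$-dimensional cube, overlap is strict, the observed conditional tails are smooth power laws below an analytic endpoint, and the conditional quantiles of the potential outcomes are $s$-H\"older in the covariates. For every $s\le2$ we find both ends of the identified interval. If the endpoint has a unique, nondegenerate interior maximum, with conditional tail exponent $\alpha$, the possible marginal tail exponents are exactly $[(d+s\alpha)/2,\,(d+2\alpha)/2]$. Identification then takes two derivatives, and the Lipschitz condition of Aloui et al.\ is not enough. If both endpoints are constant, every real ETE is compatible with the data, however large $s$ is. So these assumptions admit no consistent ETE estimator, although they identify the conditional effect.
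\end{abstract}

\section{Introduction}
A treatment may leave the mean of an outcome unchanged and still alter its largest values. \citet{aloui} measure this through extreme value indices. Their \emph{extreme treatment effect} (ETE) compares the indices of the two potential outcomes in the whole population. Their \emph{conditional extreme treatment effect} (CETE) makes the same comparison at a fixed covariate value.

Their identifying assumption is \emph{tail unconfoundedness}: given the covariates, the limit law of the maxima of a potential outcome does not depend on the treatment received. It is appealing because it lets hidden confounders act on the bulk of the distribution. They derive an identification result for their estimators, and a consistency result for the CETE estimator that also uses a Lipschitz condition on conditional quantiles. They leave open whether the ETE estimator is consistent.

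We show that tail unconfoundedness and the Lipschitz condition do not identify the ETE, so that no estimator is consistent under them. We also compute how much they do identify.

\paragraph{Motivating Example}
Let $X$ be uniform on $[-1,1]$, and let half of the units at each covariate value be treated. In both arms, let the observed outcome be $-X^2$ plus independent uniform noise on $[0,1]$. These data look like a randomized trial of a treatment with no effect. Assume tail unconfoundedness at every $x$, so that the CETE is zero everywhere. If the conditional quantiles of the potential outcomes are Lipschitz in $x$, the possible values of the ETE are exactly $[-1/3,1/3]$. If their derivatives are Lipschitz as well, the ETE is zero. With any smaller H\"older exponent it is not identified.

\medskip
The reason is that the population tail is produced by units close to the maximizer of the conditional endpoint. Tail unconfoundedness takes effect far enough into each conditional tail, but ``far enough'' may depend on $x$. Smoothness limits how much probability can be hidden near the maximizer, and the shape of the endpoint decides whether that amount matters.

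Theorem~\ref{thm:main} makes this exact. It applies to covariates on a cube, with strict overlap and smooth observed tails below an analytic endpoint, and it gives both ends of the identified interval for every H\"older exponent $s\le2$. In that setting it has three consequences.
\begin{itemize}
\item At a unique, nondegenerate interior maximum, the marginal index is identified if and only if $s\ge2$.
\item With a unique maximizer, the Lipschitz condition identifies the marginal index if and only if the maximizer is a vertex of the cube at which no partial derivative of the endpoint vanishes.
\item If the endpoint does not depend on one of the covariates, no value of $s$ gives identification.
\end{itemize}
Our constructions satisfy a strong form of tail unconfoundedness: at each $x$, the observed and missing laws are identical above a threshold.

\textbf{Related Work}
The closest work is \citet{aloui}, from which we take the estimands, tail unconfoundedness and the Lipschitz condition. Their identification argument concerns the conditional likelihood. Our results show that it does not extend to the marginal estimand.

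Under ordinary unconfoundedness the marginal laws of the potential outcomes are identified, and their extremes have been studied by \citet{zhang} and \citet{deuber}. \citet{carl} and \citet{miao} develop inference in all domains of attraction, including the short tails considered here, again under unconfoundedness. \citet{uehara} argues, in a different model, that the tail index needs no correction for confounding. \citet{qi} studies identification of a bounded tail observed through a measurement kernel. We know of no earlier identified set under tail unconfoundedness.

Our question is one of partial identification in the sense of \citet{manski}. The sensitivity model of \citet{tan} and \citet{dorn} bounds the density ratio between the missing and observed laws, and a bounded ratio cannot change a tail exponent. Tail unconfoundedness gives no such bound uniformly in $x$.

Several of our tools are classical. The exponent $d/2$ at a nondegenerate optimum is familiar from the extreme value theory of random search \citep{dehaan81}. Volumes of analytic sublevel sets are computed by resolution of singularities \citep{hironaka,agv,watanabe}. Our second-difference bound is a relative of the inequality of \citet{glaeser} for nonnegative functions. The upper end of our interval follows from a standard volume calculation. The new parts are the lower end and the construction that fills the interval.

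\section{Background}
\subsection{Causal inference}
We observe covariates $X\in\cX=[-1,1]^d$, a treatment $T\in\{0,1\}$ and the outcome $Y=Y_T$, where $Y_0,Y_1$ are the potential outcomes. The following assumption holds throughout.

\begin{assumption}[Design and overlap]\label{ass:design}
$X$ has a continuous positive density on $\cX$. The function $e_t(x)=\PP(T=t\mid X=x)$ is continuous with values in $(0,1)$.
\end{assumption}

Let $F^\circ_{t,x}$ and $F^{\mis}_{t,x}$ be the laws of $Y_t$ given $X=x$ and, respectively, $T=t$ and $T=1-t$. The first is observed and the second is missing. The law of $Y_t$ given $X=x$ is
\begin{equation}\label{eq:mix}
F_{t,x}=e_t(x)F^\circ_{t,x}+(1-e_t(x))F^{\mis}_{t,x}.
\end{equation}
A \emph{completion} of arm $t$ is a choice of the kernel $F^{\mis}_{t,x}$, $x\in\cX$. Any completions of the two arms can be combined, by taking $Y_0$ and $Y_1$ independent given $(X,T)$. We therefore treat one arm at a time and usually drop the subscript $t$.

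\subsection{Extreme value theory}
A law is in a \emph{maximum domain of attraction} (MDA) with index $\xi$ if its normalized maxima converge to a generalized extreme value (GEV) law of shape $\xi$. Write $q(v)$ for its quantile of level $1-v$, and $\omega$ for its upper endpoint. We use three standard facts \citep[Section 1.2]{dhf}.
\begin{enumerate}
\item[(E1)] A law is in an MDA with index $\xi<0$ if and only if $\omega<\infty$ and $h\mapsto\PP(Y>\omega-h)$ is regularly varying at $0$ with index $\beta=-1/\xi$. We call $\beta$ the \emph{tail exponent}.
\item[(E2)] If a law in an MDA has $\omega<\infty$, then $\xi\le0$. If moreover $\xi=0$, then $\PP(Y>\omega-h)=o(h^a)$ for every $a$, and we put $\beta=\infty$.
\item[(E3)] If a law in an MDA has $\omega=\infty$, then $\log q(v)/\log(1/v)\to\xi$ as $v\to0$.
\end{enumerate}
Let $\underline\xi_t$ and $\xi_t(x)$ be the indices of $Y_t$ and of $F_{t,x}$. The ETE is $\underline\xi_1-\underline\xi_0$, and the CETE is $\xi_1(x)-\xi_0(x)$.

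\section{Theoretical Framework}
We first specify the model, then explain the two exponents that govern it, and then state the results. The proofs are in Appendix~\ref{app}.

\subsection{Problem setup}
Let $q^\circ(v,x)$ and $q(v,x)$ be the quantiles of level $1-v$ of $F^\circ_x$ and $F_x$.

\begin{assumption}[Regular observed tail]\label{ass:reg}
For some $v_0\in(0,1)$,
\[
q^\circ(v,x)=\omega(x)-v^{1/\alpha(x)}\sigma(v,x),\qquad 0<v\le v_0,\quad x\in\cX .
\]
Here $\omega$ is real-analytic on a neighborhood of $\cX$, and $\alpha$ is positive and $C^\infty$. The function $\sigma$ is positive and continuous on $[0,v_0]\times\cX$. All partial derivatives of $\log\sigma$ in the variables $(\log v,x)$ exist, and each is bounded.
\end{assumption}

Thus $F^\circ_x$ has endpoint $\omega(x)$ and index $-1/\alpha(x)$. The assumption covers GEV and generalized Pareto laws of negative shape, and Beta laws, with parameters analytic in $x$.

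\begin{definition}[Tail unconfoundedness]\label{def:tu}
A completion is
\begin{enumerate}
\item[(a)] \emph{exactly tail unconfounded} if, for every $x$, the laws $F^\circ_x$ and $F^{\mis}_x$ coincide above some threshold $u(x)<\omega(x)$;
\item[(b)] \emph{tail unconfounded} if, for every $x$, the laws $F^\circ_x$, $F^{\mis}_x$ and $F_x$ are in an MDA with the same index and have the same endpoint;
\item[(c)] \emph{index unconfounded} if (b) holds without the condition on endpoints.
\end{enumerate}
\end{definition}

\citet{aloui} define the limit of the conditional maxima with normalizing constants that depend on $x$ only. Under Assumption~\ref{ass:reg}, their condition then lies between (a) and (b), because for a negative index the centering constants converge to the endpoint. Their Beta example lets the constants depend on $T$, and it satisfies (b). Theorem~\ref{thm:main} holds for every condition between (a) and (b). We treat the weakest reading, (c), separately. All three identify the CETE.

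For $s>0$ put $k=\lceil s\rceil$. The norm $\|\cdot\|_{C^s}$ is the largest supremum norm of the derivatives of order less than $k$, plus the largest $(s-k+1)$-H\"older seminorm of those of order $k-1$. So $s=1$ means Lipschitz and $s=2$ means a Lipschitz gradient.

\begin{definition}[Identified set]
A completion is \emph{$s$-smooth} if $\sup_{v\le v_1}\|q(v,\cdot)\|_{C^s}<\infty$ for some $v_1\in(0,1)$. The set $\cB_t(s)$ consists of the tail exponents of $Y_t$ over all tail unconfounded, $s$-smooth completions in which $Y_t$ is in an MDA.
\end{definition}

The identified set of the ETE is then
\[
\{1/\beta_0-1/\beta_1:\ \beta_0\in\cB_0(s),\ \beta_1\in\cB_1(s)\}.
\]
The Lipschitz condition of \citet{aloui} is the case $s=1$, imposed for all $v\in(0,1)$. If $q^\circ$ obeys the smoothness bound for all $v$, so does every completion that we construct. The range of $v$ is therefore immaterial for such data.

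\subsection{Mathematical Motivation}
\paragraph{Volume Perspective.}
Let
\[
\omega^*=\max_{\cX}\omega,\qquad g(x)=\omega^*-\omega(x),\qquad K=\{x\in\cX:g(x)=0\}.
\]
Only units with $g(X)<h$ can exceed $\omega^*-h$. For $z\in K$, $\theta\ge0$ and a small ball $U$ around $z$, define
\begin{equation}\label{eq:lambda}
\lambda_z(\theta)=\lim_{h\to0}\frac{\log\EE\big[\,|X-z|^\theta;\ X\in U,\ g(X)<h\,\big]}{\log h}.
\end{equation}
Lemma~\ref{lem:vol} shows that the limit exists and does not depend on $U$. The units near $z$ with $g(X)<h$ make up a fraction of about $h^{\lambda_z(0)}$ of the population. Without confounding, a typical one exceeds $\omega^*-h$ with probability about $h^{\alpha(z)}$. This suggests the exponent
\[
\beta_+=\inf_{z\in K}\{\alpha(z)+\lambda_z(0)\}.
\]

\paragraph{Hidden Mass Perspective.}
At distance $r$ from $z$, smoothness allows a quantile to move by about $r^s$. The outcomes within $r^s$ of the conditional endpoint have probability about $r^{s\alpha(z)}$. A confounder can move a fixed share of them almost up to the endpoint, while leaving a much thinner top layer untouched. This suggests the exponent
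\[
\beta_-(s)=\min\Big\{\beta_+,\ \inf_{z\in K}\lambda_z\big(s\alpha(z)\big)\Big\}.
\]
Both exponents are functions of the observed law.

\subsection{Tail unconfoundedness and the identified set}

\begin{theorem}[Identified set]\label{thm:main}
Under Assumptions~\ref{ass:design} and~\ref{ass:reg}, for every $s>0$,
\[
\big(\beta_-(s),\,\beta_+\big)\ \subseteq\ \cB(s)\ \subseteq\ \big[\beta_-(s\wedge2),\,\beta_+\big].
\]
If $K$ is finite, the interval on the left may be taken closed. Every value in that interval is attained by an exactly tail unconfounded completion, for which $\sup_{0<v<1}\|q(v,\cdot)-q^\circ(v,\cdot)\|_{C^s}$ can be made arbitrarily small.
\end{theorem}

For $s\le2$ the two intervals have the same ends. By the last sentence of the theorem, knowing a H\"older constant does not help if it exceeds that of the observed quantiles.

\begin{corollary}[Two derivatives]\label{cor:morse}
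Under the same assumptions, suppose that $\omega$ has a unique maximizer $z$, that $z$ is interior, and that the Hessian at $z$ is nonsingular. Then for every $s>0$,
\[
\cB(s)=\Big[\frac{d+(s\wedge2)\,\alpha(z)}2,\ \frac{d+2\alpha(z)}2\Big].
\]
Suppose both arms are of this kind, with conditional exponents $\alpha_0,\alpha_1$ at their maximizers. Then the ETE is identified if and only if $s\ge2$. For $s<2$, its identified set excludes zero if and only if $\max(\alpha_1/\alpha_0,\alpha_0/\alpha_1)>2/s$.
\end{corollary}

Under the Lipschitz condition, these two conditional indices must therefore differ by more than a factor of two before any effect can be inferred, in every dimension. The motivating example has $d=\alpha=1$ and $\cB(1)=[1,3/2]$.

\begin{corollary}[Lipschitz quantiles]\label{cor:lip}
Under Assumptions~\ref{ass:design} and~\ref{ass:reg}, suppose that $\omega$ has a unique maximizer $z$. Then $\cB(1)$ is a single point if and only if $z$ is a vertex of $\cX$ and no first partial derivative of $\omega$ vanishes at $z$.
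\end{corollary}

\begin{corollary}[An inactive covariate]\label{cor:flat}
Under Assumptions~\ref{ass:design} and~\ref{ass:reg}, suppose that $\omega$ does not depend on one of the coordinates. Then, for every $s>0$, the set $\cB(s)$ is an interval with ends $\inf_K\lambda_z(0)$ and $\beta_+$. Its length is at least $\min_{\cX}\alpha$. If both arms have constant endpoints, the identified set of the ETE is $\mathbb R$.
\end{corollary}

Constant endpoints arise for outcomes with a natural ceiling, such as proportions. The Beta example of \citet{aloui} has one.

\begin{remark}[Lower bound for estimators]
All completions give the same law to the sample. By the triangle inequality, the worst-case expected absolute error of any ETE estimator is at least half the diameter of the identified set, at every sample size. This is $1/3$ in the motivating example, and it is infinite for constant endpoints. Exactly tail unconfounded completions also share the conditional GEV limits and their normalizing constants. Knowing the location and scale of those limits does not remove the bound.
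\end{remark}

\subsection{Unbounded outcomes and the weakest reading}
For unbounded outcomes smoothness does give identification, but it also forces the conditional index to be constant.

\begin{proposition}\label{prop:unb}
Suppose that every $F^\circ_x$ has an infinite upper endpoint. Consider an index unconfounded completion that is $s$-smooth for some $s>0$ and in which $Y_t$ is in an MDA. Then $\underline\xi_t=\xi_t(x)$ for every $x$.
\end{proposition}

For bounded outcomes, equality of the conditional indices alone says little.

\begin{proposition}\label{prop:index}
Under Assumptions~\ref{ass:design} and~\ref{ass:reg}, replace tail unconfoundedness by index unconfoundedness in the definition of $\cB(1)$. The resulting set is $(0,\,d+\max_{\cX}\alpha]$.
\end{proposition}

\section{Computing the Bounds}
Table~\ref{tab} lists some common endpoints. In each case $\{g<h\}$ lies between two boxes with comparable sides, so \eqref{eq:lambda} can be read off directly.

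\begin{table}[h]
\centering
\caption{Ends of the identified interval for constant $\alpha$ and $s\le2$.}\label{tab}
\begin{tabular}{llll}
\toprule
Endpoint $\omega$ & $\lambda_z(\theta)$ & $\beta_-(s)$ & $\beta_+$\\
\midrule
Affine, all slopes nonzero & $d+\theta$ & $d+(s\wedge1)\alpha$ & $d+\alpha$\\
Affine, $j<d$ slopes nonzero & $j$ & $j$ & $j+\alpha$\\
As in Corollary~\ref{cor:morse} & $(d+\theta)/2$ & $(d+s\alpha)/2$ & $d/2+\alpha$\\
$-\sum_ix_i^{p_i}$, $p_i\ge2$ even & $\sum_i\frac1{p_i}+\frac\theta{\max p_i}$ & $\sum_i\frac1{p_i}+\frac{s\alpha}{\max p_i}$ & $\sum_i\frac1{p_i}+\alpha$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Estimation.}
Suppose that $K$ is finite. Lemma~\ref{lem:obs}, applied with the density of $X$ given $T=t$, shows that the law of $Y$ given $T=t$ is in an MDA with exponent $\beta_+$. The Pickands estimator \citep[Section 3.3]{dhf} computed from the raw outcomes of arm $t$ is therefore consistent for $-1/\beta_+$. In particular, if the ETE is identified and both arms have finitely many maximizers, it equals the unadjusted difference of indices. In the setting of Corollary~\ref{cor:morse} the same estimator gives the other end, since $\beta_-(s)=\frac d2+\frac{s\wedge2}2(\beta_+-\frac d2)$.

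\section{Conclusions}
Tail unconfoundedness identifies conditional tail indices, but these need not determine the marginal index. For regular bounded tails and $s\le2$, the remaining ambiguity is the interval from $\beta_-(s)$ to $\beta_+$. There are two ways to remove it. At a unique, nondegenerate interior maximum, one can require two derivatives of the conditional quantiles. Alternatively, one can require the gap $\omega(x)-u(x)$ in Definition~\ref{def:tu}(a) to be bounded away from zero, which fixes the marginal tail near $\omega^*$.

\paragraph{Limitations}
For $s>2$ the two bounds of Theorem~\ref{thm:main} agree in the settings of Corollaries~\ref{cor:morse} and~\ref{cor:flat}. They can differ at a degenerate maximum such as that of $-x^4$, and we do not determine the identified set there. We assume an analytic endpoint on a cube, and we do not treat conditional laws with index zero and a finite endpoint. The lower bound on $\cB(s)$ uses tail unconfoundedness at the maximizers themselves, so it needs the assumption at every $x$ and not only almost everywhere.

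\appendix
\section{Theoretical Results}\label{app}
We begin with two lemmas on volumes and on the observed tail. We then prove the two inclusions of Theorem~\ref{thm:main}, followed by the remaining statements.

Throughout, $V$ is uniform on $(0,1)$ and independent of $X$. The positive constants $c,C$ may change from line to line, and $\bar\alpha=\max_{\cX}\alpha$. Put $D^\circ=\omega-q^\circ$ and $D=\omega-q$, which are nondecreasing in $v$, and
\[
S^\circ(h)=\PP\big(g(X)+D^\circ(V,X)<h\big),\qquad S(h)=\PP\big(g(X)+D(V,X)<h\big).
\]
Then $S(h)=\PP(Y_t>\omega^*-h)$, and $S^\circ$ is the same tail for the unconfounded completion $F^{\mis}_x=F^\circ_x$.

\subsection{Volumes of sublevel sets}
We use resolution of singularities in the following form \citep[see][Chapter 2]{watanabe}. Take finitely many functions that are analytic near $z\in\mathbb R^d$, none identically zero. There is a proper analytic map $\pi$ from a $d$-dimensional manifold onto a neighborhood of $z$, which is a diffeomorphism outside closed null sets, with the following property. Every point of the manifold is the center of a chart in which each function composed with $\pi$, and the Jacobian of $\pi$, is a monomial times a nonvanishing analytic function.

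\begin{lemma}\label{lem:vol}
Let $G$ be analytic near $\cX$ and nonnegative on $\cX$, with $G(z)=0$ for some $z\in\cX$. For $\theta\ge0$ and a sufficiently small ball $U$ around $z$, put
\[
W_\theta(h)=\EE\big[|X-z|^\theta;\ X\in U,\ G(X)<h\big].
\]
\begin{enumerate}
\item[(i)] $W_\theta(h)=h^{\lambda(\theta)+o(1)}$, where $\lambda$ is continuous, nondecreasing and independent of $U$.
\item[(ii)] If $z$ is an isolated zero of $G$ in $\cX$, then $W_\theta$ is regularly varying with index $\lambda(\theta)>0$. Moreover $G(x)\ge c|x-z|^p$ near $z$ in $\cX$, for some $p$.
\item[(iii)] For even $\ell\ge2$ and $a>0$, let $\lambda^\ell$ be the exponent of $G+a|x-z|^\ell$. It does not depend on $a$, and
\[
\lambda(0)+\theta/\ell\ \le\ \lambda^\ell(\theta)\ \le\ \lambda(\theta)+C_\theta/\ell .
\]
If $z$ is an isolated zero of $G$, then $\lambda^\ell=\lambda$ for large $\ell$.
\item[(iv)] $\lambda(\theta)\le\lambda(0)(1+\theta/d)$.
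\end{enumerate}
\end{lemma}

\begin{proof}
If $G\equiv0$, then $\lambda=0$ and $\lambda^\ell(\theta)=(d+\theta)/\ell$, and all claims hold. Otherwise, resolve $G$, $|x-z|^2$ and the functions $1-x_i^2$. Cover the compact set $\pi^{-1}(z)$ by finitely many small coordinate cubes centered at its points. By properness they cover $\pi^{-1}(\overline U)$ for small $U$.

Each open orthant of a chart is mapped either into $\cX$ or into its complement. Call those of the first kind \emph{pieces}, and identify each with $(0,1)^d$. On a piece, in multi-index notation,
\[
G\circ\pi=c\,u^N,\qquad |\pi-z|\asymp u^B,\qquad |\det\pi'|\asymp u^{A-1},\qquad A_i\ge1,
\]
where the omitted factors are positive and continuous on $[0,1]^d$. We have $N\ne0$ and $B\ne0$, because the center is mapped to $z$. The nonvanishing factor of $G\circ\pi$ was absorbed into one coordinate when choosing the chart.

Let $E=A+\theta B$ and $\mu=\min_{i:N_i>0}E_i/N_i$. Let $I$ be the set of minimizing indices, and mark the other coordinates by primes. For $y>0$,
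\[
\int_{(0,1)^I}u_I^{E_I-1}\,\mathbf 1\{u_I^{N_I}<y\}\,du_I=C\int_0^{y\wedge1}w^{\mu-1}\log^{|I|-1}(1/w)\,dw .
\]
As $y\to0$, this is asymptotic to a constant times $y^\mu\log^{|I|-1}(1/y)$. The part on which some coordinate exceeds a fixed positive number is of smaller order. For $h<1/2$ and $y\ge h$, the integral is at most $Cy^\mu\log^{|I|-1}(1/h)$. Take $y=h/u'^{N'}$. Since $u'^{E'-\mu N'-1}$ is integrable, dominated convergence gives, for continuous $\psi$ on $[0,1]^d$,
\begin{equation}\label{eq:mono}
\frac{\int\psi(u)\,u^{E-1}\mathbf 1\{u^N<h\}\,du}{h^\mu\log^{|I|-1}(1/h)}\ \longrightarrow\ C\int\psi(0,u')\,u'^{E'-\mu N'-1}\,du' .
\end{equation}
The limit is positive if $\psi\ge0$ and $\psi(0)>0$.

(i) Bound $W_\theta$ above by taking $\psi$ constant on every piece. Bound it below by taking $\psi$ supported near the origin of one piece. This gives
\[
\lambda(\theta)=\min_{\text{pieces}}\ \min_{i:N_i>0}\frac{A_i+\theta B_i}{N_i}.
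\]

(ii) For small $h$ we may replace the indicator of $U$ by a continuous cutoff equal to one near $z$. Use a partition of unity whose members are positive at the centers of their charts. Then $W_\theta$ is a finite sum of integrals of the form \eqref{eq:mono} with positive limits, so it is regularly varying. If $N_i>0$, the face $u_i=0$ of a piece is mapped to a connected set of zeros of $G$ in $\cX$ containing $z$, hence to $z$. So $B_i>0$, and $u^N\ge u^{pB}$ for large $p$.

(iii) Different values of $a$ give comparable functions, and hence the same exponent. On the set $\{G+a|x-z|^\ell<h\}$ we have $G<h$ and $|x-z|^\theta\le Ch^{\theta/\ell}$. This gives the lower bound. For the upper bound, take a piece and an index $i$ attaining $\lambda(\theta)$, and an index $j$ with $B_j>0$. The set contains the image of the box $\{u_i<ch^{1/N_i},\ u_j<ch^{1/(\ell B_j)}\}$. The weighted volume of this box is at least $c\,h^{\lambda(\theta)+E_j/(\ell B_j)}$. If $z$ is isolated and $\ell\ge p$, then $G+a|x-z|^\ell\asymp G$ near $z$.

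(iv) Let $b>\lambda(0)/d$. The ball of radius $h^b$ around $z$ has probability $o(W_0(h))$. Hence $W_\theta(h)\ge h^{b\theta}W_0(h)/2$ for small $h$.
\end{proof}

We write $W_{z,\theta}$, $\lambda_z$ and $\lambda^\ell_z$ for these quantities when $G=g$ and $z\in K$.

\begin{lemma}\label{lem:obs}
$S^\circ(h)=h^{\beta_++o(1)}$. If $K$ is finite, $S^\circ$ is regularly varying.
\end{lemma}

\begin{proof}
By Assumption~\ref{ass:reg}, $\PP(D^\circ(V,x)<y)\sim(y/\sigma(0,x))^{\alpha(x)}$ as $y\to0$, uniformly in $x$. Fix a small $\eta>0$. Around each $z\in K$ take a small ball $U$ on which $|\alpha-\alpha(z)|\le\eta$. The contribution of $U$ to $S^\circ(h)$ lies between
\[
c\,h^{\alpha(z)+\eta}W_{z,0}(h/2)\qquad\text{and}\qquad C\,h^{\alpha(z)-\eta}W_{z,0}(h).
\]
Finitely many such balls cover $\{g<h\}$ for small $h$. Letting $\eta\to0$ proves the first claim.

Let $z$ be isolated in $K$. On $U\cap\{g<h\}$ we have $|x-z|\le Ch^{1/p}$, so $h^{\alpha(x)-\alpha(z)}\to1$ uniformly. With $a=\alpha(z)$, the contribution of $U$ is therefore
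\[
\big(h/\sigma(0,z)\big)^{a}\Big\{\int_0^1a(1-w)^{a-1}W_{z,0}(wh)\,dw+o\big(W_{z,0}(h)\big)\Big\}\ \sim\ C\,h^aW_{z,0}(h),
\]
by Lemma~\ref{lem:vol}(ii) and dominated convergence. A finite sum of positive regularly varying functions is regularly varying.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: the outer bound}
We show that $\cB(s)\subseteq[\beta_-(s\wedge2),\beta_+]$. An $s$-smooth completion is $(s\wedge2)$-smooth, so we may assume $s\le2$. Take a completion with exponent $\beta\in\cB(s)$. Its conditional endpoints are $\omega(x)$, so $D\ge0$. By \eqref{eq:mix}, $S\ge(\min e_t)S^\circ$. Hence $Y_t$ has endpoint $\omega^*$. Lemma~\ref{lem:obs}, (E1) and (E2) give $\beta\le\beta_+$ and $S(h)=h^{\beta+o(1)}$.

Fix $z\in K$. Near $z$ the cube coincides with a convex cone with apex $z$. So there is a small ball $U$ around $z$ such that $2x-z\in\cX$ for all $x\in U\cap\cX$. The functions $D(v,\cdot)$, $v\le v_1$, are bounded in $C^s$. As $s\le2$,
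\[
D(v,z)-2D(v,x)+D(v,2x-z)\le C|x-z|^s .
\]
The third term is nonnegative, so
\begin{equation}\label{eq:reflect}
D(v,z)\le2D(v,x)+C|x-z|^s,\qquad v\le v_1,\quad x\in U\cap\cX .
\end{equation}

Let $0<a<\alpha(z)$. By tail unconfoundedness, $F_z$ has endpoint $\omega(z)$ and exponent $\alpha(z)$. Thus $\PP(D(V,z)\le y)\le Cy^a$ for all $y\ge0$. Taking $y=D(v,z)$ gives $v\le C\,D(v,z)^a$.

Now suppose that $x\in U\cap\cX$ and $g(x)+D(v,x)<h$. Then $g(x)<h$ and $D(v\wedge v_1,x)<h$. By \eqref{eq:reflect},
\[
v_1v\le v\wedge v_1\le C\big(h+|x-z|^s\big)^a .
\]
The contribution of $U$ to $S(h)$ is therefore at most
\[
C\big\{h^aW_{z,0}(h)+W_{z,sa}(h)\big\}.
\]
Let $a\uparrow\alpha(z)$ and use the continuity of $\lambda_z$. The contribution is at most $h^{\beta_-(s)+o(1)}$. Finitely many such balls cover $\{g<h\}$ for small $h$, so $\beta\ge\beta_-(s)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}: the construction}
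The unconfounded completion is $s$-smooth for every $s$, because $v^{1/\bar\alpha}|\log v|^j$ is bounded for each $j$. If $K$ is finite, it attains $\beta_+$ by Lemma~\ref{lem:obs}. It remains to attain every $\beta\in(\beta_-(s),\beta_+)$, and also $\beta=\beta_-(s)<\beta_+$ when $K$ is finite.

\paragraph{Step 1: Choice of exponents.}
There is $z\in K$ with $\lambda_z(s\alpha(z))<\beta$, or with equality and $z$ isolated. Write $\alpha_z=\alpha(z)$. By Lemma~\ref{lem:vol}(iii), some even $\ell$ satisfies $\lambda^\ell_z(s\alpha_z)\le\beta$. The function $\lambda^\ell_z$ is continuous and unbounded, so $\lambda^\ell_z(\theta)=\beta$ for some $\theta\ge s\alpha_z$. Moreover,
\[
\lambda_z(0)+\theta/\ell\le\beta<\beta_+\le\lambda_z(0)+\alpha_z,
\]
so $\theta<\ell\alpha_z$. For a small $\delta>0$, put
\[
r(x)=\frac{|x-z|}{2\sqrt d}\le1,\qquad m(x)=\delta\,r(x)^\theta,\qquad \varepsilon(x)=\delta\,r(x)^{\ell\alpha_z}\le m(x).
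\]
We will move probability of about $m(x)$ toward the endpoint, and leave the top $\varepsilon(x)$ unchanged.

\paragraph{Step 2: The completion.}
Choose a smooth function $\zeta$ on $(0,\infty)$ with $\zeta(u)=u$ for $u\le1$, with $0<\zeta'\le1$, and with $\zeta'(u)=u^{-2}$ for $u\ge2$. It increases to a finite limit $\zeta_\infty$. It satisfies $u\wedge1\le\zeta(u)\le u$ and $|u^j\zeta^{(j)}(u)|\le C_j\zeta(u)$.

Let $k=\lceil s\rceil$. Choose an integer $n_0>\max(k,k^2\bar\alpha)$ and put $\kappa=k/n_0$, so that $\kappa<1$ and $k\kappa<1/\bar\alpha$. Let $\chi_0$ be smooth and nondecreasing, zero on $(-\infty,0]$, positive on $(0,\infty)$, and one on $[1,\infty)$. Put $\chi(u)=\chi_0(\log u/\log M)^{n_0}$. For large $M$,
\begin{equation}\label{eq:chi}
(\max e_t)\Big(1+\sup_uu\chi'(u)\Big)<1,\qquad |(u\partial_u)^j\chi|\le C\chi^{1-\kappa}\quad(0\le j\le k).
\end{equation}
Take $\delta<1/3$ with $(M\vee\zeta_\infty)\delta<v_0$. Define $R(v,z)=v$ and, for $x\ne z$,
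\[
H=\varepsilon\,\zeta(v/\varepsilon),\qquad R(v,x)=H+\chi(v/m)\,(v-H).
\]
Then $R=v$ when $v\le\varepsilon$ or $v\ge Mm$, and
\begin{equation}\label{eq:R}
\max\{H,\ \chi(v/m)\,v\}\le R\le v .
\end{equation}
Also
\[
\partial_vR=(1-\chi)\,\zeta'(v/\varepsilon)+\chi+\chi'(v/m)\,\frac{v-H}m\ \in\ \Big(0,\ 1+\sup_uu\chi'(u)\Big].
\]
So $R(\cdot,x)$ is an increasing diffeomorphism of $(0,1)$. Set
\[
Y_t=q^\circ\big(R(V,X),X\big),\qquad \PP(T=t\mid X,V)=e_t(X)\,\partial_vR(V,X).
\]
This probability lies in $(0,1)$ by \eqref{eq:chi}. A change of variables gives
\[
\PP\big(T=t,\ R(V,X)\in du\mid X=x\big)=e_t(x)\,du .
\]
So the propensity score and the observed law are the prescribed ones.

Given $X=x\ne z$ and $T=1-t$, the variable $R(V,x)$ has density $((R^{-1})'-e_t)/(1-e_t)$. This equals one on $(0,\varepsilon(x))$. Hence $F^{\mis}_x$ and $F^\circ_x$ coincide above $q^\circ(\varepsilon(x),x)<\omega(x)$. At $z$ they are equal. The completion is thus exactly tail unconfounded, and $D(v,x)=D^\circ(R(v,x),x)$.

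\paragraph{Step 3: Smoothness.}
Fix $v$ and put $\Delta(x)=D(v,x)-D^\circ(v,x)$. It vanishes near $z$, so it is smooth on $\cX$. It suffices to bound its derivatives where $\varepsilon(x)\le v\le Mm(x)$, since elsewhere it is locally zero. On this set $\varepsilon\le R\le v\le v_0$. Below, $\partial^j$ is any derivative in $x$ of order $j\le k$, and constants do not depend on $v$, $x$ or $\delta$.

For $j\ge1$ we have $|\partial^j\log m|+|\partial^j\log\varepsilon|\le Cr^{-j}$. The bounds on $\zeta$ and $\chi$ then give $|\partial^jH|\le CHr^{-j}$ and $|\partial^j\chi(v/m)|\le C\chi^{1-\kappa}r^{-j}$. By \eqref{eq:R},
\[
|\partial^jR|\le C\,(H+v\chi^{1-\kappa})\,r^{-j}\le C\,R\,(v/R)^\kappa r^{-j}.
\]
Put $\Lambda=\log(1/\delta)$ and $Q=\Lambda(v/R)^\kappa/r\ge1$. Then $|\log R|\le\log(1/\varepsilon)\le CQ$, and $|\partial^j\log R|\le CQ^j$ for $j\ge1$. Since
\[
\log D=\frac{\log R}{\alpha(x)}+\log\sigma(R,x),
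\]
Assumption~\ref{ass:reg} gives $|\partial^j\log D|\le CQ^j$ for $j\ge1$. Using $j\kappa\le1/\alpha(x)$ and $R\le v$, we obtain
\[
|\partial^jD|\le CR^{1/\alpha(x)}Q^j\le C\Lambda^jv^{1/\alpha(x)}r^{-j},\qquad 0\le j\le k .
\]
The same bound holds for $D^\circ(v,x)$, by the same argument with $v$ in place of $R$.

Next, $v\le M\delta r^\theta$. Also $r^{\theta/\alpha(x)}\le Cr^{\theta/\alpha_z}\le Cr^s$, because $|\alpha(x)-\alpha_z|\log(1/r)$ is bounded. Therefore
\[
|\partial^j\Delta|\le C\,\delta^{1/\bar\alpha}\Lambda^k\,r^{s-j},\qquad 0\le j\le k .
\]
To bound the H\"older seminorm of $\partial^{k-1}\Delta$, take $x,x'$ with $r(x')\le r(x)$. If $|x-x'|\ge|x-z|/2$, use the bound for $j=k-1$ at both points. Otherwise $r\asymp r(x)$ on the segment joining them, and we use the bound for $j=k$ and the mean value theorem. In both cases the increment is at most $C\delta^{1/\bar\alpha}\Lambda^k|x-x'|^{s-k+1}$. Hence
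\[
\sup_v\|q(v,\cdot)-q^\circ(v,\cdot)\|_{C^s}\le C\,\delta^{1/\bar\alpha}\log^k(1/\delta),
\]
which tends to zero with $\delta$.

\paragraph{Step 4: The marginal tail.}
Fix $\delta$. For fixed $w\in(0,\zeta_\infty]$, Assumption~\ref{ass:reg} and $(\alpha(x)-\alpha_z)\log r\to0$ give
\begin{equation}\label{eq:depth}
D^\circ(w\varepsilon(x),x)\sim\sigma(0,z)\,(w\delta)^{1/\alpha_z}\,r(x)^\ell\qquad(x\to z).
\end{equation}
Put
\[
G=g+\sigma(0,z)(\zeta_\infty\delta)^{1/\alpha_z}r^\ell,\qquad W(h)=\EE[m(X);\ G(X)<h].
\]
The function $G$ is analytic, and $z$ is its only zero in $\cX$. By Lemma~\ref{lem:vol}(ii), $W$ is regularly varying with index $\lambda^\ell_z(\theta)=\beta$. Since $\beta<\beta_+$, Lemma~\ref{lem:obs} gives $S^\circ=o(W)$. We claim that $S\sim W$. Fix $\eta\in(0,1)$.

If $V\le m(X)$, then $R=H\le\zeta_\infty\varepsilon$. If also $G(X)<(1-\eta)h$ and $h$ is small, then $X$ is near $z$, and \eqref{eq:depth} gives $g+D<h$. Thus
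\[
S(h)\ge W((1-\eta)h).
\]

For the upper bound, suppose first that $V\le\varepsilon/\eta$ or $V\ge(1+\eta)m$. Then \eqref{eq:R} gives $R\ge c_\eta V$, where $c_\eta=\eta\wedge\chi(1+\eta)>0$. The density of $c_\eta V$ is at most $1/c_\eta$, so these cases contribute at most $S^\circ(h)/c_\eta$.

In the remaining case $V<(1+\eta)m$ and $R\ge\zeta(1/\eta)\varepsilon$. The event $g+D<h$ then forces $X$ into a neighborhood of $z$ that shrinks with $h$. For small $h$, \eqref{eq:depth} shows that it implies $b_\eta G(X)<h$, where
\[
b_\eta=(1-\eta)\big(\zeta(1/\eta)/\zeta_\infty\big)^{1/\alpha_z}.
\]
Altogether,
\[
S(h)\le(1+\eta)\,W(h/b_\eta)+S^\circ(h)/c_\eta .
\]
Divide both bounds by $W(h)$, let $h\to0$, and then let $\eta\to0$, so that $b_\eta\to1$. This proves the claim. By (E1), $Y_t$ is in an MDA with exponent $\beta$. \qed

\subsection{Proofs of the corollaries}
\begin{proof}[Proof of Corollary~\ref{cor:morse}]
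Here $g\asymp|x-z|^2$ near $z$, so $\lambda_z(\theta)=(d+\theta)/2$. Thus $\beta_-(s)=\beta_-(s\wedge2)$, and Theorem~\ref{thm:main} gives the interval. The ETE can be zero exactly when the intervals of the two arms meet. For $s<2$ this means $s\alpha_1\le2\alpha_0$ and $s\alpha_0\le2\alpha_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
At a maximizing vertex with nonzero partial derivatives, $g\asymp|x-z|$ locally in $\cX$. Then $\lambda_z(\theta)=d+\theta$ and $\beta_-(1)=\beta_+$.

In every other case $\partial_i\omega(z)=0$ for some $i$. Hence $g(x)\le C(|x_i-z_i|^2+\sum_{j\ne i}|x_j-z_j|)$, which gives $\lambda_z(0)\le d-1/2$. By Lemma~\ref{lem:vol}(iv), $\lambda_z(\alpha(z))<\lambda_z(0)+\alpha(z)$. So $\beta_-(1)<\beta_+$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:flat}]
Suppose that $g$ does not depend on $x_d$. In a small box around $z\in K$, a fixed fraction of the volume of $\{g<h\}$ has $|x_d-z_d|\ge c$. Hence $\lambda_z(\theta)=\lambda_z(0)$ for all $\theta$. So $\beta_-(s)=\inf_K\lambda_z(0)\le\beta_+-\min\alpha$ for every $s$.

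For a constant endpoint, $\lambda_z=0$ and $K=\cX$. The index $\underline\xi_t$ can then take every value below $-1/\min\alpha_t$. The difference of two such half-lines is $\mathbb R$.
\end{proof}

\subsection{Proofs of the propositions}
\begin{proof}[Proof of Proposition~\ref{prop:unb}]
Fix $x$. Smoothness gives $|q(v,x')-q(v,x)|\le C$ for all $x'$ and all $v\le v_1$. A quantile of a mixture lies between the infimum and the supremum of the quantiles of its components. So the marginal quantile of level $1-v$ is within $C$ of $q(v,x)$. The latter tends to infinity as $v\to0$, by \eqref{eq:mix}. Now apply (E3) to both laws.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:index}]
Take a $1$-smooth, index unconfounded completion with $Y_t$ in an MDA. Its conditional endpoints $\lim_{v\to0}q(v,x)$ are finite by (E1), and they are Lipschitz in $x$. Let $z$ maximize them, with value $y^*$. For $|x-z|\le ch$ and $v\le v_1$ we have $q(v,x)\ge q(v,z)-h/2$. Hence, for small $h$,
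\[
\PP(Y_t>y^*-h)\ \ge\ c\,h^d\,F_z\big((y^*-h/2,\infty)\big)=h^{d+\alpha(z)+o(1)} .
\]
By (E1) and (E2), the exponent lies in $(0,d+\bar\alpha]$.

Conversely, fix $\beta$ in this interval and let $z$ maximize $\alpha$. We first find uniformly bounded laws $F'_x$ with exponents $\alpha(x)$ and Lipschitz quantiles, whose mixture over $X$ is in an MDA with exponent $\beta$. Consider the quantile functions $-|x-z|^p-v^{1/\alpha(x)}$.

If $\beta>\bar\alpha$, use them with $p=d/(\beta-\bar\alpha)\ge1$. The substitution $x=z+h^{1/p}y$ shows that the tail of the mixture is
\[
\EE\big(h-|X-z|^p\big)_+^{\alpha(X)}\sim C\,h^{\bar\alpha+d/p}=C\,h^\beta .
\]
If $\beta\le\bar\alpha$, take $p$ even with $(d+\bar\alpha)/p<\beta$, and regard these quantiles as an auxiliary observed law. It has $\lambda_z(\theta)=(d+\theta)/p$, so $\beta_-(1)<\beta<\beta_+$. The construction for Theorem~\ref{thm:main} supplies the laws $F'_x$.

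Shift all $F'_x$ by one constant so that they lie above $\omega^*$. Choose $0<\rho<1-\max e_t$ and put $F_x=\rho F'_x+(1-\rho)F^\circ_x$. By \eqref{eq:mix} this is a completion, with
\[
F^{\mis}_x=\frac{\rho F'_x+(1-\rho-e_t(x))F^\circ_x}{1-e_t(x)} .
\]
The upper tails of $F_x$ and $F^{\mis}_x$ are multiples of that of $F'_x$, so the completion is index unconfounded. The quantiles of $F_x$ are those of $F'_x$ for $v<\rho$ and those of $F^\circ_x$ for $v>\rho$, after affine changes of $v$ that do not depend on $x$. So it is $1$-smooth, and its marginal exponent is $\beta$.
\end{proof}

\end{document}
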